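\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newenvironment{sproof}{\par\noindent\textit{Proof Sketch.}\ }{\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Aff}{\mathrm{Aff}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}

\title{Identifiable Slot Representations without Injective Decoders}
\author{Claude}
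\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decoder that ignores the order of its slots cannot be injective. The identifiability theorem for probabilistic slot attention nevertheless assumes weak injectivity, and recent results for non-injective decoders use a boundary condition that permutation invariance also violates. We remove both conditions. Take any piecewise affine decoder with a full-rank piece, and almost any Gaussian mixture prior with at least two components. We prove that the data determine the full-rank part of the decoder up to one affine map, and the prior up to that map and the symmetries of the decoder. The competing model may be any piecewise affine image of any Gaussian mixture of the same dimension. For slot priors, we deduce identifiability up to slot order and one affine map shared by all slots. The symmetry condition this requires is also necessary for permutation-invariant decoders of full rank.
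\end{abstract}

\section{Introduction}
Slot-based models describe a scene by an unordered collection of $K$ vectors in $\R^d$, one for each object~\cite{locatello}. For these vectors to have a stable meaning, two models that fit the data equally well should agree on them up to a simple transformation. This is a question of \textit{identifiability}, and without assumptions on the model the answer is negative~\cite{hyvarinen}.

Kori et al.~\cite{kori} approached the question through the prior. Their Probabilistic Slot Attention (PSA) makes the concatenated slots a Gaussian mixture model (GMM). Their main theorem, which builds on Kivva et al.~\cite{kivva}, states that the slots are identifiable up to permutation and an affine map if the decoder is piecewise affine and \textit{weakly injective}. Two problems remain. First, the decoders used in practice are permutation invariant, so they are not weakly injective. Kori et al.\ point this out and leave it open. Second, the proof yields an affine map of all of $\R^{Kd}$, which may mix different objects. The stated slot-wise form needs further hypotheses (\S~\ref{sec:examples}).

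The strongest result we know for non-injective piecewise affine decoders is due to Wu~\cite{wu}. It requires a boundary in image space across which exactly one affine branch appears or disappears, and it places a non-coincidence condition on the \textit{learned} model. The branches of a permutation-invariant decoder appear and disappear in groups of $K!$, so this result does not cover slots either. In this work we use neither injectivity nor boundaries. We show that a generic mixture is rigid enough to align all the branches of two models by itself. Table~\ref{tab:compare} compares the assumptions.

\begin{table}[t]
\centering\footnotesize
\caption{Identifiability with GMM priors and piecewise affine decoders. Numbers refer to the assumptions in \S~\ref{sec:model} and Appendix~\ref{app:assumptions}. The last two rows hold for almost every true prior.}
\label{tab:compare}
\begin{tabular}{@{}lllc@{}}
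\toprule
\textsc{Result} & \textsc{True decoder} & \textsc{Competing model} & \textsc{Perm.\ invariance}\\
\midrule
\cite{kivva}, prior; \cite{kori} & weakly injective (\ref{ass:weak}) & weakly injective (\ref{ass:weak}) & excluded\\
\cite{kivva}, decoder & continuous, injective & continuous, injective & excluded\\
\cite{wu} & simple boundaries (\ref{ass:sb}) & distinct atoms (\ref{ass:ad}) & excluded\\
\midrule
Theorem~\ref{thm:general} & one full-rank piece (\ref{ass:rank}) & no condition & allowed\\
Theorem~\ref{thm:slot} & (\ref{ass:rank}), no hidden symmetry (\ref{ass:sym}) & slot prior & allowed\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\textbf{(i)} For every piecewise affine decoder with a full-rank piece and almost every GMM prior, we identify the prior and the full-rank part of the decoder up to an affine map and the decoder's own symmetries. If all pieces have full rank, this describes exactly the models that fit the data (Theorem~\ref{thm:general}).
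\textbf{(ii)} We prove slot-wise identifiability for a class of decoders that includes all weakly injective ones, permutation-invariant ones, and some that are nowhere injective even on unordered slots. For full-rank invariant decoders our condition is necessary and sufficient (Theorem~\ref{thm:slot}).
\textbf{(iii)} For decoders that are weakly injective, or weakly injective on unordered slots, we replace ``almost every prior'' by explicit inequalities (Theorem~\ref{thm:explicit}). Examples show that some condition on the prior is unavoidable, and that two slots with diagonal covariances behave differently from three or more (\S~\ref{sec:examples}).

\section{Related Work}
\paragraph{Identifiable Representation Learning.}
Nonlinear latent variable models can be identified with the help of observed auxiliary variables~\cite{khemakhem}. Kivva et al.~\cite{kivva} showed that a GMM prior can replace these when the decoder is piecewise affine. They recover the prior under weak injectivity, and the decoder under continuity and injectivity. Xu et al.~\cite{xu} treat degenerate mixtures with injective decoders, and Xi and Bloem-Reddy~\cite{xi} describe the ambiguities of injective generators in terms of symmetries. Wu~\cite{wu} allows discontinuous and many-to-one maps $\R^m\to\R^m$ with invertible branches. Assuming distinct atoms in both models, Wu recovers the prior from one simple boundary, and the decoder when every branch has one and the prior has no affine symmetry.

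Several of our tools come from these papers. Analytic continuation of the local density and the use of distinct variance ratios are taken from~\cite{kivva}. The resulting identity between sums over branches, the equality of branch counts, and the observation that two generic components leave no affine symmetry appear in~\cite{wu}. What we add is a way to match branches using an affine invariant of \textit{pairs} of components (Lemmas~\ref{lem:rigid} and~\ref{lem:match}), and the passage from a global affine map to a slot-wise one.

\paragraph{Object-Centric Learning.}
One line of work identifies slots by restricting how they interact in a smooth decoder, through compositionality~\cite{brady23}, additivity~\cite{lachapelle}, interaction asymmetry~\cite{brady24} or mechanistic independence~\cite{matthes}. Mansouri et al.~\cite{mansouri} observe that unordered objects break injectivity, and use weak supervision from perturbations. A second line restricts the prior. It includes PSA~\cite{kori}, a multi-view extension that retains weak injectivity~\cite{kori25}, and a model for the attributes within given slots~\cite{gandhi}. Our results belong to the second line.

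\section{Background}
\paragraph{Notation.}
The latent space is $\R^m$ and the image space is $\R^n$. For slots, $m=Kd$ and $s=(s_1,\dots,s_K)$, and the symmetric group $S_K$ acts by $(\pi s)_k=s_{\pi^{-1}(k)}$. We write $\Aff$ for the group of affine bijections of $\R^m$, and $fP$ for the pushforward of a measure $P$ by a map $f$. A GMM is a finite mixture of Gaussians with positive definite covariances. Its \textit{components} are the distinct Gaussians of positive weight. In image space, ``null'' and ``a.e.'' refer to $m$-dimensional Hausdorff measure. Elsewhere they refer to Lebesgue measure.

\paragraph{Piecewise Affine Decoders.}
A \textit{decoder} is a map $f:\R^m\to\R^n$ given by finitely many distinct affine maps $A$, its \textit{branches}, and a partition of $\R^m$ into Borel sets $D_A$ with $f=A$ on $D_A$. This includes all ReLU and leaky-ReLU networks, and continuity is not required. The \textit{regular set} $R_f$ is the union of the $D_A$ with $A$ injective. We call $f$ \textit{regular} if the complement of $R_f$ is null, and \textit{invariant} if $f\circ\pi=f$ for all $\pi\in S_K$. The branches over an image $x$ are
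\[
\cA_f(x)=\{A : A \text{ is an injective branch and } x\in A(D_A)\}.
\]
Non-injective branches have null ranges. Hence, for a.e.\ $x$, the map $A\mapsto A^{-1}x$ is a bijection from $\cA_f(x)$ onto the fibre $f^{-1}(x)$. A property that holds for a.e.\ $x$ holds at $x=f(s)$ for a.e.\ $s\in R_f$.

\paragraph{Probabilistic Slot Attention.}
PSA assigns to image $j$ a Gaussian $\cN(\mu_{jk},\Sigma_{jk})$ for each slot $k$. Let $\gamma_j$ be the product of these $K$ Gaussians. Since the slot order is uniformly random, the concatenated slots have law $\frac1{K!}\sum_\pi\pi\gamma_j$~\cite[Theorem~1]{kori}. The theory in~\cite{kori} allows general $\Sigma_{jk}$, while the algorithm produces diagonal ones. We treat both cases.

\section{Slot Priors and Decoder Symmetries}
\label{sec:model}
In this section we describe the priors we study and the symmetries that limit what can be identified.

\paragraph{Mixture Priors.}
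Let $\cV$ be a linear space of symmetric $m\times m$ matrices that contains all diagonal matrices. Let $\Theta$ be the set of tuples $\theta=(\mu_j,\Sigma_j)_{j=1}^M$ with $\mu_j\in\R^m$ and $\Sigma_j\in\cV$ positive definite. It is an open convex subset of $(\R^m\times\cV)^M$. Put $\gamma_j=\cN(\mu_j,\Sigma_j)$. Throughout, \textit{weights} are numbers $\lambda_j>0$ that sum to one.

\paragraph{Slot Priors.}
For slots we use two choices of $\cV$. The \textit{block type} has $K$ diagonal blocks of size $d$, one for each slot. The \textit{diagonal type} has $Kd$ blocks of size one. A \textit{slot prior} of either type is a mixture
\begin{equation}\label{eq:slotprior}
P=\sum_{j=1}^M\frac{\lambda_j}{K!}\sum_{\pi\in S_K}\pi\gamma_j .
\end{equation}
Aggregating PSA over $M$ images gives~\eqref{eq:slotprior} with $\lambda_j=1/M$. Let $\cM\subseteq\Aff$ be the group of maps whose linear part permutes the coordinate subspaces of the blocks. It contains $S_K$ and preserves the type of a covariance. For the diagonal type, the linear parts are the \textit{monomial} matrices, that is, products of a permutation matrix and an invertible diagonal matrix.

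\paragraph{Decoder Symmetries.}
We always assume the following of the true decoder.
\begin{assumption}[One Full-Rank Piece]\label{ass:rank}
The set $R_f$ has positive measure.
\end{assumption}
The rank may drop elsewhere, for instance where an object is hidden. The \textit{symmetry group} of $f$ is
\[
\Gamma_f=\{u\in\Aff : u(f^{-1}(x))=f^{-1}(x)\text{ for a.e. }x\}.
\]
It is finite (Lemma~\ref{lem:sym}). For regular $f$ it consists of the $u$ with $f\circ u=f$ a.e. To treat invariant and non-invariant slot decoders together, let $F_x=\bigcup_{\pi\in S_K}\pi(f^{-1}(x))$ and define
\[
\Lambda_f=\{u\in\Aff : |F_x\cap u(F_x)|\ge|f^{-1}(x)|\text{ for a.e. }x\}.
\]
This set contains $S_K$. If $f$ is invariant, then $F_x=f^{-1}(x)$ and so $\Lambda_f=\Gamma_f$.
\begin{assumption}[No Hidden Symmetry]\label{ass:sym}
$\Lambda_f\cap\cM=S_K$.
\end{assumption}
For an invariant decoder, this says that the only symmetries respecting the covariance blocks are the slot permutations. Assumptions~\ref{ass:rank} and~\ref{ass:sym} both hold if some non-null set of images determines its slots up to order (Lemma~\ref{lem:sym}). In particular they follow from weak injectivity.

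\section{Theory: Slot Identifiability without Injectivity}
\label{sec:theory}
We compare a true model $(f,P)$ with a competing model $(g,Q)$ on the same latent space, under the hypothesis $gQ=fP$. Independent additive noise of known law with non-vanishing characteristic function reduces to this case by deconvolution~\cite{khemakhem}.

\begin{definition}[$\sim_s$-equivalence, after~\cite{kori}]\label{def:equiv}
A map $h\in\Aff$ is \textit{slot-wise} if $h(s)=(Hs_1+c,\dots,Hs_K+c)$ for some invertible $H\in\R^{d\times d}$ and $c\in\R^d$. We write $(f,P)\sim_s(g,Q)$ if there is a slot-wise $h$ such that $Q=hP$ and, for a.e.\ $x$, there is a bijection $f^{-1}(x)\to g^{-1}(x)$ of the form $s\mapsto\pi_s h(s)$ with $\pi_s\in S_K$.
\end{definition}
\begin{remark}
For one-point fibres this is the relation of~\cite{kori}, with $H$ and $c$ independent of the image.
\end{remark}

\begin{lemma}[Local Mixtures, after~\cite{kivva,wu}]\label{lem:local}
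Let $f,g$ be decoders and $P,Q$ GMMs with $gQ=fP$. For a.e.\ $x$, all maps in $\cA_f(x)\cup\cA_g(x)$ have the same range, and
\begin{equation}\label{eq:local}
\sum_{B\in\cA_g(x)}BQ=\sum_{A\in\cA_f(x)}AP,\qquad |g^{-1}(x)|=|f^{-1}(x)|.
\end{equation}
\end{lemma}
\begin{sproof}
See Appendix~\ref{app:matching} for the proof. The two sums have analytic densities on their common range, and these agree on a set of positive measure. Their total masses count the branches.
\end{sproof}

\begin{theorem}[Identifiability up to Decoder Symmetry]\label{thm:general}
Let $f$ satisfy Assumption~\ref{ass:rank} and let $M\ge2$. For all $\theta\in\Theta$ outside the zero set of a nonzero polynomial depending on $f$, and for all weights, the prior $P=\sum_j\lambda_j\gamma_j$ has the following properties.
\begin{enumerate}
\item[(a)] Let $g$ be any decoder and $Q$ any GMM with $gQ=fP$. Then there are $h\in\Aff$ and numbers $w_{j,u}\ge0$ with $\sum_{u\in\Gamma_f}w_{j,u}=\lambda_j$ such that
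\begin{equation}\label{eq:class}
g^{-1}(x)=h(f^{-1}(x))\ \text{ for a.e. }x,\qquad
Q=\sum_{j=1}^M\sum_{u\in\Gamma_f}w_{j,u}\,hu\gamma_j .
\end{equation}
In particular $g\circ h=f$ a.e.\ on $R_f$. If $\Gamma_f$ is trivial, then $Q=hP$.
\item[(b)] If $f$ is regular, every pair $(g,Q)$ of the form~\eqref{eq:class} satisfies $gQ=fP$. If in addition $\Gamma_f$ is not trivial, one such $Q$ is not an affine image of $P$.
\end{enumerate}
\end{theorem}
\begin{sproof}
The proof is in Appendix~\ref{app:main}. By~\eqref{eq:local}, each branch $B$ of $g$ sends each component of $Q$ to some $A\gamma_j$. The Mahalanobis distance between the images of two components does not depend on $B$. For generic $\theta$ it determines their two indices and, when these differ, the relative position of the two branches of $f$ involved. It follows that each component of $Q$ comes with a single affine map that carries all branches of $g$ to branches of $f$. Any two of these maps differ by an element of $\Gamma_f$.
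\end{sproof}

\begin{theorem}[$\sim_s$-Identifiability without Injectivity]\label{thm:slot}
Consider the block type with $K\ge2$, or the diagonal type with $K\ge3$. Let $f$ satisfy Assumption~\ref{ass:rank} and let $M\ge3$. For a.e.\ $\theta\in\Theta$ and all weights, the slot prior~\eqref{eq:slotprior} has the following properties.
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{ass:sym} holds. Let $g$ be any decoder and $Q$ any slot prior of the same type, with any number of components, such that $gQ=fP$. Then $(f,P)\sim_s(g,Q)$. For the diagonal type, $H$ is monomial. If $f$ is invariant, then $g\circ h=f$ a.e.\ on $R_f$.
\item[(b)] Suppose that $f$ is regular and invariant and that Assumption~\ref{ass:sym} fails. Then some slot prior $Q$ of the same type satisfies $fQ=fP$ and is not an affine image of $P$.
\end{enumerate}
\end{theorem}
\begin{sproof}
The proof is in Appendix~\ref{app:main}. We again attach an affine map to each component of $Q$. Three generic covariances force these maps into $\cM$, and Assumption~\ref{ass:sym} makes them agree up to slot order. Since $Q$ is invariant under $S_K$, the common map normalizes $S_K$. An element of $\cM$ that does so is slot-wise up to a permutation. For the diagonal type, this last step uses that $S_K$ has trivial centre when $K\ge3$.
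\end{sproof}

The exceptional priors in these theorems depend on $f$. For the decoders of~\cite{kori} and their invariant analogues, one explicit condition works for all $f$, and it also covers $M=1$. For a diagonal slot prior, let $\mu_{jka}$ and $v_{jka}$ be the mean and variance of feature $a$ of slot $k$ under $\gamma_j$.

\begin{definition}[Separated Prior]
A diagonal slot prior is \textit{separated} if the ratios $v_{jka}/v_{j'k'a}$, indexed by $a$ and the ordered pairs $(j,k)\ne(j',k')$, are pairwise distinct, and $\mu_{1ka}\ne\mu_{1k'a}$ for all $a$ and all $k\ne k'$.
\end{definition}

\begin{theorem}[Explicit Conditions]\label{thm:explicit}
Let $K\ge3$, let $P$ and $Q$ be diagonal slot priors with $P$ separated, and let $f,g$ be decoders with $gQ=fP$. Suppose there is a non-null set $X$ such that either
\begin{enumerate}
\item[(i)] $f^{-1}(x)$ is a single point for all $x\in X$, or
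\item[(ii)] $f$ and $g$ are invariant, and $f^{-1}(x)$ is a single $S_K$-orbit for all $x\in X$.
\end{enumerate}
Then $Q=hP$ for a slot-wise $h$ with $H$ monomial. For a.e.\ $x\in X$ there is $\pi_x\in S_K$ with $g^{-1}(x)=\pi_xh(f^{-1}(x))$.
\end{theorem}
\begin{sproof}
The proof is in Appendix~\ref{app:explicit}. On $X$, identity~\eqref{eq:local} reduces to $BQ=AP$. Separation makes $B^{-1}A$ an element of $\cM$ that normalizes $S_K$.
\end{sproof}

\begin{corollary}[Identifiability of Each Slot]
Under Theorem~\ref{thm:slot}(a) or Theorem~\ref{thm:explicit}, the components of $Q$ are exactly the products $\bigotimes_{k}\cN(H\mu_{jk}+c,\,H\Sigma_{jk}H^\top)$, $j=1,\dots,M$, and their reorderings.
\end{corollary}
\begin{proof}
We have $Q=hP$, and a GMM determines its components~\cite{yakowitz}.
\end{proof}

\section{Examples}
\label{sec:examples}
The first example lies outside the scope of~\cite{kivva,kori,wu}. The others show why our hypotheses are present.

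\begin{example}[Nowhere Injective Decoders]
Let $\phi:\R^m\to\R^m$ apply $t\mapsto\max(t,-2t)$ to each coordinate. All $2^m$ pieces have the positive orthant as their image, up to null sets. So $\phi$ is not weakly injective and has no simple boundary. If $u\in\Gamma_\phi$, then for a.e.\ $s$ in the positive orthant $u(s)=Ds$, where $D$ is diagonal with entries in $\{1,-\frac12\}$. One $D$ occurs on a set of positive measure, so $u=D$. As $u$ has finite order, $|\det D|=1$ and $D=I$. Theorem~\ref{thm:general} therefore identifies both $\phi$ and the prior up to one affine map.

For a slot version we use the sorting map of Balan et al.~\cite{balan}. Take $(d-1)K!+1$ vectors $e\in\R^d$, any $d$ of which are linearly independent. Let $\psi(s)$ list, for each $e$, the sorted values $\langle e,s_1\rangle,\dots,\langle e,s_K\rangle$. If $\psi(s)=\psi(s')$, then by pigeonhole one permutation matches the values for $d$ of the vectors, so $s'$ is a reordering of $s$. Hence $f=\psi\circ\phi$ is continuous, regular and invariant, and a.e.\ nonempty fibre consists of $2^m$ different orbits. The argument above, with $D\pi$ in place of $D$, gives $\Gamma_f=S_K$. So Theorem~\ref{thm:slot}(a) applies.
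\end{example}

\begin{example}[Two Slots]\label{ex:two}
Let $K=2$ and $d\ge2$, let $P$ be any separated diagonal slot prior, and let $f$ be any decoder. Let $\kappa$ exchange the first features of the two slots and fix all other coordinates. It is an involution that commutes with $S_2$. Thus $Q=\kappa P$ is a diagonal slot prior, and $g=f\circ\kappa$ satisfies $gQ=fP$. If $Q=hP$ with $h$ slot-wise, Lemma~\ref{lem:sep} gives $\kappa\in hS_2$. This is impossible, because $\kappa$ does not permute the two slot subspaces. In words, the data cannot distinguish the code (red square, blue circle) from the code (blue square, red circle).
\end{example}

\begin{example}[Isotropic Slots]\label{ex:iso}
Let $K\ge3$, let every $\Sigma_j$ be a multiple of the identity, and let $f=\id$. The map $\kappa(s)_k=s_k-\frac2K\sum_ls_l$ is an orthogonal involution that commutes with $S_K$. So $Q=\kappa P$ is a diagonal slot prior, and $g=\kappa$ satisfies $gQ=fP$. Equivalence under $\sim_s$ would give $\kappa=\pi h$ for one $\pi$ on a set of positive measure, and hence everywhere. But each output slot of $\kappa$ depends on all input slots.
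\end{example}

Examples~\ref{ex:two} and~\ref{ex:iso} allow $M=1$ and invertible linear decoders. The hypotheses of~\cite[Theorem~2]{kori} therefore give an affine map of $\R^{Kd}$, but not in general the slot-wise map of Definition~\ref{def:equiv}.

\begin{example}[Order of the Quantifiers]\label{ex:quant}
Let $m=M=2$ and take \textit{any} $\gamma_1,\gamma_2$ with diagonal covariances. Choose the origin so that $\gamma_1$ is preserved by $u_1(s)=(-s_1,s_2)$ and $\gamma_2$ by $u_2(s)=(s_1,-s_2)$. The map $q(s)=\operatorname{sign}(s_2)\,s$ satisfies $q\circ u_1=q\circ u_2$. On $[-1,1]^2$ put $f(s)=(q(s),1)$ and $g(s)=(q(u_1s),1)$. Elsewhere put $f(s)=g(s)=(s,0)$. Then $g\gamma_j=f\gamma_j$ for $j=1,2$. If $g\circ h=f$ a.e., the points outside the square force $h=\id$, which fails inside it. So the exceptional set in Theorem~\ref{thm:general} cannot in general be chosen independently of $f$. The theorem also fails for $M=1$: on $\R$, take $f=\id$ and let $g$ reflect a bounded interval centred at the mean.
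\end{example}

\section{Discussion}
For a generic mixture prior, a many-to-one decoder loses no information about the prior beyond what its affine symmetries hide. Slot permutations are such symmetries, but a slot prior shares them, so they cause no loss. The permutation invariance of the prior is also what forces all slots to be transformed by the same map. This answers the question on permutation invariance raised in~\cite{kori}.

\paragraph{Limitations \& Future Work.}
Theorems~\ref{thm:general} and~\ref{thm:slot} exclude a null set of true priors, and the results of~\cite{kivva,wu} apply to some priors in that set. We recover the decoder only on its regular set. In general one cannot recover it everywhere, since two constant values taken on sets of equal mass can be exchanged. We assume that $K$ and $d$ are known, and we do not know whether Theorem~\ref{thm:slot} holds for $M=2$. Softmax masks and attention layers are not piecewise affine and are not covered. Finally, our results concern exact equality of distributions, and we report no experiments. Stability under approximate fit remains open.

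\appendix
\section{List of Assumptions}
\label{app:assumptions}
We recall the conditions used in earlier work and compare them with Assumptions~\ref{ass:rank} and~\ref{ass:sym}.

\begin{assumption}[Weak Injectivity~\cite{kivva,kori}]\label{ass:weak}
The images with exactly one preimage form a non-null set. (The original formulation asks for this throughout a ball in the image of $f$.)
\end{assumption}
\begin{assumption}[Simple Boundary~\cite{wu}]\label{ass:sb}
We have $n=m$, all branches are invertible, the pieces are polyhedral, and $\cA_f(x)$ changes by a single branch across some boundary in image space.
\end{assumption}
\begin{assumption}[Distinct Atoms~\cite{wu}]\label{ass:ad}
The Gaussians $A\gamma$, for $A$ a branch and $\gamma$ a component of the prior, are pairwise distinct.
\end{assumption}

Our proofs use three standard facts.
\begin{enumerate}
\item[(F1)] A nonzero real-analytic function on a connected open set has a null zero set.
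\item[(F2)] Distinct non-degenerate Gaussian densities are linearly independent~\cite{yakowitz}.
\item[(F3)] If $A\ne A'$ are affine injections $\R^m\to\R^n$, then the set of $x$ in both ranges with $A^{-1}x=A'^{-1}x$ is null. Indeed, it is the image under $A$ of $\{s:As=A's\}$, which is empty or a proper affine subspace.
\end{enumerate}

\begin{lemma}[Symmetries and Branches]\label{lem:sym}
Let $f$ be a decoder.
\begin{enumerate}
\item[(a)] If $u\in\Gamma_f$, then $\cA_f(x)u=\cA_f(x)$ for a.e.\ $x$. Under Assumption~\ref{ass:rank}, it follows that $u=A^{-1}A'$ for injective branches $A,A'$ with the same range, so $\Gamma_f$ is finite.
\item[(b)] If $F_x$ is a single $S_K$-orbit for a non-null set of $x$, then Assumption~\ref{ass:rank} holds and $\Lambda_f=S_K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a.e.\ $x$ and each $A\in\cA_f(x)$, the point $(Au)^{-1}x=u^{-1}A^{-1}x$ lies in $f^{-1}(x)$. It therefore equals $A'^{-1}x$ for some $A'\in\cA_f(x)$. Outside a null set, (F3) gives $A'=Au$. So $\cA_f(x)u\subseteq\cA_f(x)$, and the two sets have the same size. Under Assumption~\ref{ass:rank}, $\cA_f(x)$ is nonempty on a non-null set.

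(b) The image of $f$ is non-null, so $R_f$ has positive measure. Let $u\in\Lambda_f$. For a non-null set of $x$, there are $A\in\cA_f(x)$ and $\pi,\pi'\in S_K$ with $u\pi A^{-1}x=\pi'A^{-1}x$. One triple $(A,\pi,\pi')$ occurs on a non-null set. The affine maps $u\pi$ and $\pi'$ then agree on a set of positive measure, so $u\in S_K$.
\end{proof}

\begin{remark}
By (a), $\cA_f(x)$ is a union of cosets $A\Gamma_f$ for a.e.\ $x$. Each of Assumptions~\ref{ass:weak} and~\ref{ass:sb} therefore makes $\Gamma_f$ trivial. So both exclude invariant decoders with $K\ge2$, and under either one Theorem~\ref{thm:general} gives $Q=hP$ and $g\circ h=f$ a.e.\ on $R_f$.
\end{remark}

\section{Mixture Matching Proofs}
\label{app:matching}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $Z$ be the union of the ranges of all non-injective branches of $f$ and $g$, together with all intersections of two different ranges of injective branches. This set is null. Partition $\R^n\setminus Z$ into finitely many Borel sets $E$ according to the value $(\cA,\cB)$ of $(\cA_f(x),\cA_g(x))$. If $\cA\cup\cB$ is empty, both fibres are empty. Null parts may be ignored.

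On any other part, the maps in $\cA\cup\cB$ have a common range $V\supseteq E$, by the choice of $Z$. For Borel $Y\subseteq E$, the set $f^{-1}(Y)$ is the disjoint union of the sets $A^{-1}(Y)$, $A\in\cA$, and likewise for $g$. So $\sum_{A\in\cA}AP$ and $\sum_{B\in\cB}BQ$ agree on $E$. Both have real-analytic densities on $V$, so they are equal by (F1). Their total masses are $|\cA|=|f^{-1}(x)|$ and $|\cB|=|g^{-1}(x)|$.
\end{proof}

\begin{lemma}[Simple Spectrum]\label{lem:spec}
Let $U,U'$ be invertible matrices. For a.e.\ pair of positive definite $\Sigma,\Sigma'\in\cV$, the matrix $N=(U\Sigma U^\top)(U'\Sigma'U'^\top)^{-1}$ has $m$ distinct real eigenvalues.
\end{lemma}
\begin{proof}
The eigenvalues are real, since $N$ is a product of two positive definite matrices. The discriminant of its characteristic polynomial is rational in $(\Sigma,\Sigma')$, so by (F1) one example suffices. Take $\Sigma'=I$ and $\Sigma=\operatorname{diag}(t,t^2,\dots,t^m)$ with $t>1$. Then $N$ is similar to $W\Sigma W^\top$, where $W=U'^{-1}U$. By the Courant--Fischer formula, its $r$-th smallest eigenvalue lies in $[\sigma_{\min}(W)^2t^r,\ \sigma_{\max}(W)^2t^r]$. These intervals are disjoint for large $t$.
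\end{proof}

\begin{lemma}[Rigidity of Pairs]\label{lem:rigid}
Let $\cC\subseteq\Aff$ be a finite set containing $\id$. For all $\theta\in\Theta$ outside the zero set of a nonzero polynomial, the following hold for all $C,C'\in\cC$ and all indices $j,k,j',k'$.
\begin{enumerate}
\item[(R1)] If $C\gamma_k=\gamma_j$, then $(k,C)=(j,\id)$.
\item[(R2)] Suppose that $(k,C)\ne(j,\id)$ and that some $T\in\Aff$ satisfies $T\gamma_j=\gamma_{j'}$ and $TC\gamma_k=C'\gamma_{k'}$. Then $j'=j$ and $k'=k$. If also $j\ne k$, then $C'=C$ and $T=\id$.
\end{enumerate}
\end{lemma}
Note that $T$ is arbitrary in (R2). This is what allows the competing model to depend on $\theta$.
\begin{proof}
The quantity $\Delta(\cN(\mu,\Sigma),\cN(\mu',\Sigma'))=(\mu'-\mu)^\top\Sigma^{-1}(\mu'-\mu)$ is unchanged when one affine bijection is applied to both arguments. Define rational functions on $\Theta$ by
\[
\Phi_{j,k,C}(\theta)=\Delta(\gamma_j,C\gamma_k)=(C(\mu_k)-\mu_j)^\top\Sigma_j^{-1}(C(\mu_k)-\mu_j).
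\]
Such a function vanishes identically only if $(k,C)=(j,\id)$. For $j\ne k$, let $U$ be the linear part of $C$ and put
\[
v=C(\mu_k)-\mu_j,\qquad N=U\Sigma_kU^\top\Sigma_j^{-1},\qquad
\Psi_{j,k,C}(\theta)=\det[v,Nv,\dots,N^{m-1}v].
\]
This rational function is not identically zero. Indeed, Lemma~\ref{lem:spec} lets us give $N$ distinct eigenvalues, and we can then choose $\mu_j$ so that $v$ is the sum of an eigenbasis.

Exclude the zeros of every $\Psi$, of every $\Phi$ that is not identically zero, and of every difference of two $\Phi$'s that is not identically zero. These are finitely many nonzero rational functions, and the product of their numerators is the required polynomial. For the remaining $\theta$, (R1) holds because $C\gamma_k=\gamma_j$ implies $\Phi_{j,k,C}(\theta)=0$.

In (R2), invariance of $\Delta$ gives $\Phi_{j,k,C}(\theta)=\Phi_{j',k',C'}(\theta)$. By the choice of $\theta$ the two functions are identical, and they are nonzero. Doubling $\Sigma_j$ halves the first and, if $j'\ne j$, leaves the second unchanged. So $j'=j$. For $l\ne j$, the function $\Phi_{j,k,C}$ depends on $\mu_l$ exactly when $l=k$. So $k'=k$.

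Now let $j\ne k$. The zero sets of the two functions are $\{\mu_j=C(\mu_k)\}$ and $\{\mu_j=C'(\mu_k)\}$, so $C'=C$. Thus $T$ fixes both $\gamma_j$ and $C\gamma_k$. Its linear part $L$ satisfies
\[
Lv=v,\qquad L\Sigma_jL^\top=\Sigma_j,\qquad L(U\Sigma_kU^\top)L^\top=U\Sigma_kU^\top .
\]
The last two equations give $LNL^{-1}=N$. Hence $L$ fixes $v,Nv,\dots,N^{m-1}v$, which form a basis. So $L=I$, and $T(\mu_j)=\mu_j$ gives $T=\id$.
\end{proof}

From here to the end of Appendix~\ref{app:main}, $f$ satisfies Assumption~\ref{ass:rank}, $M\ge2$, and $G$ is either $\{\id\}$ or $S_K$. We put
\begin{gather*}
P=\sum_j\frac{\lambda_j}{|G|}\sum_{\pi\in G}\pi\gamma_j,\qquad
\cF=\{A\pi : A\text{ an injective branch of }f,\ \pi\in G\},\\
\cC=\{A^{-1}A' : A,A'\in\cF\text{ have the same range}\}.
\end{gather*}
The finite set $\cC$ contains $G$, and it contains $\Gamma_f$ by Lemma~\ref{lem:sym}. We take $\theta$ to satisfy (R1) and (R2) for this $\cC$.

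\begin{lemma}[Branch Matching]\label{lem:match}
Let $g$ be a decoder and let $Q=\sum_iw_i\eta_i$ be a GMM with components $\eta_i$, such that $gQ=fP$. Then there are labels $j(i)\in\{1,\dots,M\}$ and maps $h_i\in\Aff$ with
\[
\eta_i=h_i\gamma_{j(i)},\qquad h_i^{-1}h_{i'}\in\cC,\qquad \sum_{i:\,j(i)=j}w_i=\lambda_j
\]
for all $i,i',j$. Moreover, for a.e.\ $x$ and every $j$,
\begin{equation}\label{eq:fibre}
\sum_{i:\,j(i)=j}w_i\sum_{s'\in g^{-1}(x)}\delta_{h_i^{-1}s'}
=\frac{\lambda_j}{|G|}\sum_{\pi\in G}\ \sum_{s\in f^{-1}(x)}\delta_{\pi s}.
\end{equation}
\end{lemma}
\begin{proof}
Let $X$ be the set of $x$ with $\cA_f(x)\ne\emptyset$ that lie outside the null set discarded in the proof of Lemma~\ref{lem:local}. It is nonempty by Assumption~\ref{ass:rank}. For a.e.\ $x\notin X$ both fibres are empty, and~\eqref{eq:fibre} is trivial. For $x\in X$, identity~\eqref{eq:local} reads
\begin{equation}\label{eq:atoms}
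\sum_{B\in\cA_g(x)}\sum_iw_i\,B\eta_i=\sum_j\sum_{A\in\cF}\lambda_j\,a_x(A)\,A\gamma_j,
\qquad a_x(A)=\frac{|\{\pi\in G:A\pi^{-1}\in\cA_f(x)\}|}{|G|}\le1 .
\end{equation}
The Gaussians $A\gamma_j$, $A\in\cF$, are pairwise distinct. Indeed, if $A\gamma_j=A'\gamma_k$, then $A$ and $A'$ have the same range, and (R1) applies to $A^{-1}A'$. By (F2), each Gaussian has the same total coefficient on both sides of~\eqref{eq:atoms}.

\textit{Step 1: $Q$ has at least two components.} Otherwise the nonzero coefficients on the left are integers, while each coefficient on the right is at most some $\lambda_j<1$.

\textit{Step 2: labels do not depend on the branch.} Let $\cB=\bigcup_{x\in X}\cA_g(x)$. For each $B\in\cB$ and each $i$, there are unique $A_{B,i}\in\cF$ and $j(B,i)$ with $B\eta_i=A_{B,i}\gamma_{j(B,i)}$. Comparing supports shows that $A_{B,i}$ and $B$ have the same range. So $h_{B,i}=B^{-1}A_{B,i}$ lies in $\Aff$, and
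\[
\eta_i=h_{B,i}\gamma_{j(B,i)},\qquad h_{B,i}^{-1}h_{B,i'}=A_{B,i}^{-1}A_{B,i'}\in\cC .
\]
Take $B,B'\in\cB$ and $i\ne i'$, and put
\[
T=h_{B',i}^{-1}h_{B,i},\qquad C=h_{B,i}^{-1}h_{B,i'},\qquad C'=h_{B',i}^{-1}h_{B',i'} .
\]
Then
\begin{equation}\label{eq:pair}
T\gamma_{j(B,i)}=\gamma_{j(B',i)},\qquad TC\gamma_{j(B,i')}=C'\gamma_{j(B',i')}.
\end{equation}
Since $\eta_i\ne\eta_{i'}$, we have $(j(B,i'),C)\ne(j(B,i),\id)$. By (R2), $j(B,i)=j(B',i)$. Step~1 provides an $i'$ for every $i$, so we may write $j(i)$ for this label.

\textit{Step 3: maps do not depend on the branch.} Every label occurs on the right of~\eqref{eq:atoms}, so every label equals some $j(i)$. As $M\ge2$, for each $i$ we can choose $i'$ with $j(i')\ne j(i)$. Then (R2) applied to~\eqref{eq:pair} gives $T=\id$. So $h_{B,i}$ does not depend on $B$, and we call it $h_i$.

\textit{Step 4: coefficients.} Comparing the coefficients of $A\gamma_j$ in~\eqref{eq:atoms} now gives
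\[
\sum_{i:\,j(i)=j}w_i\,\bigl|\{B\in\cA_g(x):Bh_i=A\}\bigr|=\lambda_j\,a_x(A).
\]
Multiply by $\delta_{A^{-1}x}$ and sum over the $A\in\cF$ whose range contains $x$. This gives~\eqref{eq:fibre}. Finally, compare total masses in~\eqref{eq:fibre} at some $x\in X$. Since $|g^{-1}(x)|=|f^{-1}(x)|>0$, we get $\sum_{j(i)=j}w_i=\lambda_j$.
\end{proof}

\section{Slot Identifiability Proofs}
\label{app:main}
We begin with the construction behind both negative statements.

\begin{lemma}[Moving One Component]\label{lem:move}
Let $f$ be regular, let $G\subseteq\Gamma_f$, and let $u\in\Gamma_f\setminus G$. Obtain $Q$ from $P$ by replacing $\gamma_1$ with $u\gamma_1$. Then $fQ=fP$, and $Q$ is not an affine image of $P$.
\end{lemma}
\begin{proof}
For $\pi\in G$ we have $f\circ\pi u=f=f\circ\pi$ a.e., so $fQ=fP$. Suppose $Q=TP$ with $T$ affine. Then $T\in\Aff$, because $Q$ has a density. By (F2), $T\gamma_1=C_1\gamma_j$ and $T\gamma_2=C_2\gamma_k$ for some $j,k$, where each of $C_1,C_2$ lies in $Gu$ if its Gaussian is $\gamma_1$, and in $G$ otherwise. Apply (R2) to $C_1^{-1}T$, with $C=\id$ and $C'=C_1^{-1}C_2\in\Gamma_f\subseteq\cC$. We get $j=1$, $k=2$ and $C_1=C_2$. So $Gu$ meets $G$, a contradiction.
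\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $G=\{\id\}$ and the polynomial of Lemma~\ref{lem:rigid}.

(a) By~\eqref{eq:fibre}, $h_i^{-1}(g^{-1}(x))\subseteq f^{-1}(x)$ for every $i$ and a.e.\ $x$. These finite sets have the same size by Lemma~\ref{lem:local}, so they are equal. Put $h=h_1$. Then $g^{-1}(x)=h(f^{-1}(x))$ for a.e.\ $x$, and $u_i=h^{-1}h_i$ lies in $\Gamma_f$. Since $\eta_i=hu_i\gamma_{j(i)}$, we obtain~\eqref{eq:class}. For a.e.\ $s\in R_f$, the fibre identity at $x=f(s)$ gives $g(h(s))=f(s)$.

(b) If $f$ is regular, then~\eqref{eq:class} gives $g\circ h=f$ a.e. So $g\circ hu=f$ a.e.\ for $u\in\Gamma_f$, and $gQ=\sum_j\lambda_jf\gamma_j=fP$. The last assertion is Lemma~\ref{lem:move}.
\end{proof}

For the rest of this section, $\cV$ is of block or diagonal type.

\begin{lemma}[Recovery of Blocks]\label{lem:blocks}
For a.e.\ $\theta\in\Theta$ the following holds. Let $j,k,l$ be distinct, $C,C'\in\cC$ and $T\in\Aff$. If $T\gamma_j$, $TC\gamma_k$ and $TC'\gamma_l$ all have covariances in $\cV$, then $T\in\cM$.
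\end{lemma}
\begin{proof}
There are finitely many choices of $j,k,l,C,C'$, so fix one. Let $S$ and $S'$ be the covariances of $C\gamma_k$ and $C'\gamma_l$, and put $N=SS'^{-1}$. By Lemma~\ref{lem:spec}, we may assume that $N$ has distinct real eigenvalues. Exactly $2^m$ idempotent matrices $\Pi$ then commute with $N$, and they do not depend on $\Sigma_j$. For each of them,
\[
\cV_\Pi=\{\Sigma\in\cV:\Pi\Sigma=\Sigma\Pi^\top\}
\]
is a linear subspace of $\cV$. Exclude $\theta$ if $\Sigma_j\in\cV_\Pi\ne\cV$ for one of these $\Pi$. The excluded set is semialgebraic by the Tarski--Seidenberg theorem, hence measurable. With the other parameters fixed, it confines $\Sigma_j$ to finitely many proper subspaces. So it is null by Fubini's theorem.

Let $T$ be as in the statement, with linear part $L$. Let $E$ be the coordinate projection onto one block, and put $\Pi=L^{-1}EL$. Since $E$ commutes with $L\Sigma_jL^\top$, $LSL^\top$ and $LS'L^\top$, we have
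\[
\Pi\Sigma_j=\Sigma_j\Pi^\top,\qquad \Pi S=S\Pi^\top,\qquad \Pi S'=S'\Pi^\top .
\]
The last two equations give $\Pi N=S\Pi^\top S'^{-1}=N\Pi$. The first then gives $\cV_\Pi=\cV$. Taking $\Sigma=I$ shows that $\Pi$ is symmetric, so $\Pi$ commutes with every matrix in $\cV$. It is therefore diagonal and constant on each block. As an idempotent of the same rank as $E$, it is the projection onto one block. So $L^{-1}$ maps each block subspace onto a block subspace.
\end{proof}

\begin{lemma}[Normalizer of Slot Permutations]\label{lem:norm}
Consider the block type, or the diagonal type with $K\ge3$. If $T\in\cM$ and $T^{-1}S_KT\subseteq S_K$, then $T=h\rho$ with $h$ slot-wise and $\rho\in S_K$. For the diagonal type, $H$ is monomial.
\end{lemma}
\begin{proof}
As $S_K$ is finite, $\alpha(\pi)=T\pi T^{-1}$ is an automorphism of $S_K$. We first show that the linear part of $T$ permutes the slot subspaces according to some $\rho\in S_K$. For the block type this is the definition of $\cM$.

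For the diagonal type, $T$ induces a permutation $\bar T$ of the axes $(k,a)$, and $\pi$ sends $(k,a)$ to $(\pi(k),a)$. Since $\bar T\pi=\alpha(\pi)\bar T$, the permutation $\bar T$ maps $S_K$-orbits of axes to orbits. Thus $\bar T(k,a)=(\rho_a(k),\beta(a))$ for permutations $\rho_a\in S_K$ and $\beta\in S_d$, and $\rho_a\pi\rho_a^{-1}=\alpha(\pi)$ for all $a$ and $\pi$. So each $\rho_b^{-1}\rho_a$ is central in $S_K$. For $K\ge3$ the centre is trivial, and all $\rho_a$ equal one permutation $\rho$.

In both cases $h=T\rho^{-1}$ has the form $h(s)=(t_1(s_1),\dots,t_K(s_K))$ and normalizes $S_K$. The element $h\pi h^{-1}$ of $S_K$ permutes the slot subspaces as $\pi$ does, so it equals $\pi$. Hence $h$ commutes with $S_K$, and $t_1=\dots=t_K$. For the diagonal type, $h\in\cM$ means that $H$ is monomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slot}]
Take $G=S_K$, and take $\theta$ outside the null sets of Lemmas~\ref{lem:rigid} and~\ref{lem:blocks}.

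(a) Apply Lemma~\ref{lem:match}. Every label occurs and $M\ge3$, so for each $i$ there are $i',i''$ such that the three labels are distinct. Lemma~\ref{lem:blocks}, with $T=h_i$, $C=h_i^{-1}h_{i'}$ and $C'=h_i^{-1}h_{i''}$, gives $h_i\in\cM$.

By~\eqref{eq:fibre} and Lemma~\ref{lem:local}, for a.e.\ $x$ each set $h_i^{-1}(g^{-1}(x))$ is a subset of $F_x$ of size $|f^{-1}(x)|$. The map $\pi_i=h_1^{-1}h_i$ sends the $i$-th of these sets onto the first. So $\pi_i\in\Lambda_f\cap\cM=S_K$.

Next we show that $h_1$ normalizes $S_K$. Let $\tau\in S_K$ and put $u=h_1^{-1}\tau h_1$. Since $\tau Q=Q$, the map $u$ permutes the Gaussians $\pi_i\gamma_{j(i)}$. Choose $i,i'$ with distinct labels $j,k$. Then $u\pi_i\gamma_j=\pi\gamma_{j'}$ and $u\pi_{i'}\gamma_k=\pi'\gamma_{k'}$ for some $\pi,\pi'\in S_K$ and some $j',k'$. Apply (R2) with $T=\pi^{-1}u\pi_i$, $C=\pi_i^{-1}\pi_{i'}$ and $C'=\pi^{-1}\pi'$. It gives $T=\id$, so $u\in S_K$.

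By Lemma~\ref{lem:norm}, there is a slot-wise $h$ with $h_i\in hS_K$ for all $i$, and $H$ is monomial for the diagonal type. Since $h$ commutes with $S_K$, the mixture $h^{-1}Q=\sum_iw_i(h^{-1}h_i)\gamma_{j(i)}$ is $S_K$-invariant. It therefore equals its average over $S_K$:
\[
h^{-1}Q=\sum_i\frac{w_i}{K!}\sum_{\pi\in S_K}\pi\gamma_{j(i)}=P.
\]
Write $[s]$ for the $S_K$-orbit of $s$. Pushing~\eqref{eq:fibre} forward to orbits and dividing by $\lambda_j$ gives
\[
\sum_{s'\in g^{-1}(x)}\delta_{[h^{-1}s']}=\sum_{s\in f^{-1}(x)}\delta_{[s]}\qquad\text{for a.e. }x.
\]
So each orbit contains equally many points of $h^{-1}(g^{-1}(x))$ and of $f^{-1}(x)$. Matching them orbit by orbit gives the bijection of Definition~\ref{def:equiv}. If $f$ is invariant, then $f^{-1}(x)$ is a union of orbits, so the two sets are equal. Hence $g\circ h=f$ a.e.\ on $R_f$.

(b) Here $\Lambda_f=\Gamma_f$, so there is $u\in(\Gamma_f\cap\cM)\setminus S_K$. The covariance of $u\gamma_1$ lies in $\cV$. The mixture $Q$ of Lemma~\ref{lem:move} is therefore a slot prior of the same type.
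\end{proof}

\section{Proofs for Separated Priors}
\label{app:explicit}
In this section $\cV$ is of diagonal type and $M\ge1$.

\begin{lemma}[Symmetries of a Separated Prior]\label{lem:sep}
Let $K\ge2$, let $P$ be separated, and let $T\in\Aff$. If all components of $TP$ have diagonal covariances, then $T\in\cM$. If $TP=P$, then $T\in S_K$.
\end{lemma}
\begin{proof}
Let $\zeta$ be a $K$-cycle, and let $\Sigma,\Sigma'$ be the covariances of $\gamma_1,\zeta\gamma_1$. The diagonal matrix $N=\Sigma'\Sigma^{-1}$ has the entry $v_{1,\zeta^{-1}(k),a}/v_{1,k,a}$ on the axis $(k,a)$. By separation these entries are distinct. None equals $1$, since each differs from its reciprocal. Let $L$ be the linear part of $T$. Then $LNL^{-1}=(L\Sigma'L^\top)(L\Sigma L^\top)^{-1}$ is diagonal with distinct entries. So $L$ permutes the axes, and $T\in\cM$.

Now let $TP=P$. After composing $T$ with a slot permutation, we have $T\gamma_1=\gamma_j$ and $T\zeta\gamma_1=\pi\gamma_{j'}$ for some $j,j',\pi$. Suppose that $L$ sends the axis $(k,a)$ to the axis $(l,b)$. Comparing the entries of $N$ and $LNL^{-1}$ gives
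\[
\frac{v_{1,\zeta^{-1}(k),a}}{v_{1,k,a}}=\frac{v_{j',\pi^{-1}(l),b}}{v_{j,l,b}} .
\]
The left side is not $1$, so the right side is one of the ratios in the definition of separation. Hence $b=a$, $(j,l)=(1,k)$ and $(j',\pi^{-1}(l))=(1,\zeta^{-1}(k))$. As this holds for every axis, $L$ is diagonal and $T$ fixes both $\gamma_1$ and $\zeta\gamma_1$. The difference of their means is fixed by $L$ and has no zero coordinate. So $L=I$ and $T=\id$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
For a.e.\ $x\in X$, Lemma~\ref{lem:local} lets us choose $A\in\cA_f(x)$ and $B\in\cA_g(x)$, with the same range. In case (i) these are the only branches over $x$, so~\eqref{eq:local} reads $BQ=AP$. In case (ii), Lemma~\ref{lem:sym}(a) gives $AS_K\subseteq\cA_f(x)$ and $BS_K\subseteq\cA_g(x)$. Both sets of branches have $|f^{-1}(x)|\le K!$ elements, so both inclusions are equalities. As $P$ and $Q$ are $S_K$-invariant,~\eqref{eq:local} again gives $BQ=AP$.

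Thus $T_x=B^{-1}A$ satisfies $T_xP=Q$. Fix one such map $T$. By Lemma~\ref{lem:sep}, $T\in\cM$. For $\tau\in S_K$ the map $T^{-1}\tau T$ preserves $P$, so it lies in $S_K$ by the same lemma. Lemma~\ref{lem:norm} gives $T=h\rho$ with $h$ slot-wise and $H$ monomial, and so $Q=hP$. Each $h^{-1}T_x$ preserves $P$, so it is some $\pi_x\in S_K$. Therefore $B^{-1}x=\pi_xh(A^{-1}x)$. This is the asserted fibre identity in case (i), and taking $S_K$-orbits gives it in case (ii).
\end{proof}

\end{document}
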